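# Logarithmic, Not Linear: The Hessian Spectral Gap under Orthogonal Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng et al. recently showed that a deep linear network trained on white data develops two clusters of nonzero Hessian eigenvalues, whose ratio is the depth $L$. Their network starts balanced and aligned with the target. We determine how far this linear law extends when the hidden layers instead start as orthogonal matrices times a gain $\sigma$.

For small first and last layers, we prove without alignment that the same two clusters appear. Their ratio is asymptotically $(1-\sigma^2)L$ for $\sigma<1$, $2\ln L$ for $\sigma=1$, and $2$ for $\sigma>1$. The critical case covers linear residual networks. We also prove a matching lower bound for $\sigma\le1$, exact at every depth: if the hidden width is below $d_0+d_L-r$ (input dimension plus output dimension minus target rank), no initial outer layers of norm at most $\sigma$ give a smaller condition number. From that width on, orthogonal initialization can give a condition number bounded independently of depth.

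## 1 Introduction

The Hessian of a trained network usually has a few large eigenvalues separated from many smaller ones [1, 2]. Deng, Liao, Ouyang, Pang and Yang [3] showed that this *bifurcation* does not require ill-conditioned data. They consider a depth-$L$ linear network with white inputs and a rank-$r$ target with unit singular values. At convergence, its nonzero Hessian eigenvalues are

$$
\underbrace{L,\dots,L}_{r^2\ \text{dominant}},\qquad \underbrace{1,\dots,1}_{r(d_0+d_L-2r)\ \text{bulk}} .
$$

They interpret the ratio $L$ as a property of the architecture. Their proof assumes balanced layers that share singular vectors with the target.

Other computations of the whole spectrum also assume balancedness [4, 5]. Without it, the largest eigenvalue is well understood. Its value at each minimizer is given in [6], its least value in [7, 8], and bounds after training with one output in [9]. Layer imbalances give lower bounds on eigenvalues [10, 11], and the weights give upper bounds on the condition number [12]. Sufficiently wide networks, scaled so that their weights barely move, are well conditioned on white data [13, 14]. These results do not identify the gap produced by the usual initializations of very deep networks, namely orthogonal layers [15] and zero residual branches [16].

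> **Key Question.** When the hidden layers start orthogonal, how large a Hessian gap does depth force?

**At unit gain, depth forces a gap of $(2+o(1))\ln L$ below an explicit width, and no gap at or above that width.** The answer is governed by the function

$$
G_L(\sigma)=2+(L-2)\frac{a}{a+\sigma^2},\qquad\text{where $a>0$ solves }\ a^2(a+\sigma^2)^{L-2}=1. \tag{1}
$$

The value $G_L(0)=L$ is the gap of [3]. Our contributions are as follows.

- **C1 (Phase Transition of the Gap).** With small outer layers, the Hessian has the two clusters of [3], with ratio close to $G_L(\sigma)$. The linear law therefore extends to every fixed gain $\sigma<1$, without balancedness or alignment. It fails at $\sigma=1$, where $G_L(1)\sim2\ln L$.
- **C2 (Optimal Lower Bound).** For $\sigma\le1$ and hidden width $w<d_0+d_L-r$, the infimum of the condition number over all outer layers of norm at most $\sigma$ is exactly $G_L(\sigma)$.
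- **C3 (Sharp Width Threshold).** Take random orthogonal initialization with the alignment assumption of [3]. The condition number is at least $L$ if $w<d_0+d_L-r$, and is bounded independently of $L$ otherwise.

## 2 Preliminary

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the positive semidefinite order. We set $W_{j:i}=W_j\cdots W_i$. An empty product is the identity.

**Deep Linear Neural Network.** The network computes $\mathbf x\mapsto M\mathbf x$ with $M=W_{L:1}\in\mathbb R^{d_L\times d_0}$. The depth is $L\ge3$, all hidden layers have width $w$, and $d_*=\min\{d_0,d_L\}$.

**Loss Function.** For white inputs and cross-covariance $\Phi$, the population squared loss equals, up to a constant,

$$\mathcal L(W)=\tfrac12\|R\|_F^2,\qquad R=M-\Phi .$$

Its gradients are $\nabla_{W_l}\mathcal L=W_{L:l+1}^\top R\,W_{l-1:1}^\top$.

**Gauss–Newton Decomposition.** When $R=0$, the Hessian $H$ equals its outer-product part. Its nonzero eigenvalues are then those of [12, 17]

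$$
K=\sum_{l=1}^L A_l\otimes B_l,\qquad A_l=W_{L:l+1}W_{L:l+1}^\top,\quad B_l=W_{l-1:1}^\top W_{l-1:1}. \tag{2}
$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$. The *condition number* $\kappa$ is $\lambda_1$ divided by the smallest positive eigenvalue. We put $p=r(d_0+d_L-r)$, the total size of the two clusters.

**Initialization 2.1 (Orthogonal Hidden Layers).** Fix $0<\varepsilon\le\sigma$.

1. For $2\le l\le L-1$, set $W_l(0)=\sigma O_l$ with $O_l$ orthogonal.
2. Let $W_1(0)$ and $W_L(0)$ be arbitrary matrices of spectral norm at most $\varepsilon$.

Orthogonal changes of the hidden bases preserve the dynamics and the spectrum, so in proofs we take $O_l=I$. For $\sigma=1$, this is a linear residual network with zero residual branches and trainable input and output maps.

**Gradient Flow Dynamics.** We train by $\dot W=-\nabla\mathcal L(W)$, so that $\dot R=-KR$ after vectorization. For inputs with invertible covariance, every trajectory converges to a critical point [18, Theorem 3.2]. The imbalances $D_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top$ are conserved [19, 20]. Hence at all times

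$$
D_1=\sigma^2I-W_1(0)W_1(0)^\top,\qquad D_{L-1}=W_L(0)^\top W_L(0)-\sigma^2I, \tag{3}
$$

and all other $D_l$ vanish.

## 3 Hessian Gap Theory

### 3.1 Theorem Assumptions

Initialization 2.1 and Assumption 3.1 apply throughout. The other two assumptions are used only in Theorem 3.8.

**Assumption 3.1 (White Data).** The input covariance is $I$, and $\Phi=UV^\top$, where $U$ and $V$ have $r$ orthonormal columns. Moreover, $1\le r<d_*$ and $w\ge r$.

**Assumption 3.2 (Orthonormal Outer Layers).** We have $\sigma=\varepsilon=1$ and $w\ge\max\{d_0,d_L\}$. The columns of $W_1(0)$ are orthonormal, and so are the rows of $W_L(0)$.

**Assumption 3.3 (Alignment, as in [3]).** There is a singular value decomposition $M(0)=\sum_{i\le d_*}\omega_iu_iv_i^\top$, with $\omega_1\ge\omega_2\ge\cdots$, such that $\Phi=\sum_{i\le r}u_iv_i^\top$.

### 3.2 Main Result

We first give two conditions under which training succeeds.

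**Lemma 3.4 (Convergence).** *The flow converges to a global minimizer in each of the following cases.*

1. *The smallest eigenvalue of $W_1(0)^\top W_1(0)$ exceeds $\|W_L(0)\|^2$. This includes an injective first layer with a zero last layer.*
2. *$W_1(0)=\delta F_1$ and $W_L(0)=\delta F_L$, where $(F_1,F_L)$ lies outside a Lebesgue null set and $0<\delta<\delta_0$. Here $\delta_0$ depends on $(F_1,F_L)$, the network and the target.*

The next theorem locates every eigenvalue at the limit.

**Theorem 3.5 (Bifurcation under Orthogonal Initialization).** *Let $a$ and $G=G_L(\sigma)$ be as in (1), and assume $\zeta:=\varepsilon^2/a<1$. If the flow converges to a global minimizer, the Hessian there satisfies:*

1. ***(Dominant Space)*** *For $k\le r^2$,*
$$(1-\zeta)\frac Ga\le\lambda_k\le(1-\zeta)^{-2}\frac Ga .$$
2. ***(Bulk Space)*** *For $r^2<k\le p$,*
$$(1-\zeta)\frac1a\le\lambda_k\le(1-\zeta)^{-2}\frac1a .$$
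3. ***(Near-Zero Space)*** *For $k>p$, we have $0\le\lambda_k\le2\zeta/a$.*

**Corollary 3.6 (Three Regimes).** *In Theorem 3.5, fix $\sigma$ and let $L\to\infty$ with $\varepsilon^2=o(a)$. The ratio of any dominant eigenvalue to any bulk eigenvalue is $(1+o(1))G_L(\sigma)$. Up to factors $1+o(1)$:*

| Gain | $a$ | Dominant | Bulk | Gap |
|---|---|---|---|---|
| $\sigma<1$ | $1-\sigma^2$ | $L$ | $1/(1-\sigma^2)$ | $(1-\sigma^2)L$ |
| $\sigma=1$ | $2\ln L/L$ | $L$ | $L/(2\ln L)$ | $2\ln L$ |
| $\sigma>1$ | $\sigma^{2-L}$ | $2\sigma^{L-2}$ | $\sigma^{L-2}$ | $2$ |

*For $\sigma<1$, the ratio is $\Theta(L)$ for every fixed $\varepsilon$ with $\varepsilon^2<1-\sigma^2$.*

**Explanation.** As observed in [3], a dominant direction receives curvature from every layer, and a bulk direction receives it from one outer layer. These contributions need not be equal. Each is the reciprocal of that layer's squared gain.

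Training raises all squared gains by the same amount $a$. At $\sigma=1$, the hidden layers compound this increase, so the target is already fitted at $a\approx2\ln L/L$. Each outer layer then contributes as much curvature as $L/(2\ln L)$ hidden layers. The gap shrinks because the bulk rises.

Below an explicit width, no other choice of outer layers does better.

**Theorem 3.7 (Optimal Lower Bound).** *Let $\sigma\le1$, and suppose the flow converges to a global minimizer. If $w<d_0+d_L-r$, or if $\operatorname{rank}H<d_0d_L$, then*

$$\kappa\ge G_L(\sigma).$$

*Under the same hypotheses, $\kappa\ge L$ unless $\operatorname{rank}H=p$. Conversely, for every $w\ge r$ there are initializations whose limits have $\operatorname{rank}H=p$ and $\kappa$ arbitrarily close to $G_L(\sigma)$.*

The width in this theorem cannot be raised, even by one.

**Theorem 3.8 (Sharp Width Threshold).** *Under Assumptions 3.2 and 3.3, the flow converges to a global minimizer, and:*

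1. *If $\omega_{r+1}=1$, both $L$ and $1$ are eigenvalues of $H$, so $\kappa\ge L$. This case always occurs when $w<d_0+d_L-r$.*
2. *If $\omega_{r+1}<1$, then $H$ has $d_0d_L$ nonzero eigenvalues, all in $[(1-\omega_{r+1}^2)L,\ e^4L]$. Hence $\kappa\le e^4/(1-\omega_{r+1}^2)$.*

*For independent Haar-distributed layers, the second case occurs almost surely when $w\ge d_0+d_L-r$, and the law of $\omega_{r+1}$ does not depend on $L$.*

*For such layers and a fixed target, without Assumption 3.3, the flow reaches a global minimizer with $\kappa\le2e^4+1$ with probability at least $1-C_rd_0d_L/w$. The constant $C_r$ depends only on $r$.*

**Remark.** The conclusions at a global minimizer persist, up to arbitrarily small error, for gradient descent with a sufficiently small step from any sufficiently close initialization (Lemma A.4). We do not quantify that step size.

**Proof Sketch.** Without alignment, the layers have no common singular basis. We work instead with the Gram matrices $C_l=W_{l:1}^\top W_{l:1}$. The conservation laws give a second-order inequality in $l$ (Lemma A.1), and at a minimizer both $C_0$ and $C_L$ are known. A maximum principle then bounds every $C_l$ in the semidefinite order (Lemma A.3). This places $K$ between two explicit operators and proves Theorem 3.5.

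For Theorem 3.7, a narrow network must have a rank-deficient outer layer. The spectrum of $A_1$ or $B_L$ then appears in that of $K$, and we compare it with $\lambda_1$. For Theorem 3.8, a monotone quantity keeps a direction from collapsing unless its initial singular value is exactly one.

## 4 Worked Example

The following solvable family shows that the results are sharp and is used in the proofs. Take $O_l=I$ and write $\Phi=\sum_{i\le r}u_iv_i^\top$ with orthonormal $u_i$ and $v_i$. Choose orthonormal $f_1,\dots,f_r\in\mathbb R^w$, and set

$$
W_1=\sum_ib_if_iv_i^\top,\qquad W_L=\sum_ib_iu_if_i^\top,\qquad W_l=\sigma I+\sum_i(h_i-\sigma)f_if_i^\top\quad(1<l<L), \tag{4}
$$

with $h_i(0)=\sigma$. The flow preserves this form. Each pair $(b,h)=(b_i,h_i)$ satisfies

$$
\dot b=(1-b^2h^{L-2})\,h^{L-2}\,b,\qquad h^2=\sigma^2+b^2-b(0)^2. \tag{5}
$$

If $b(0)>0$ and $b(0)^2\sigma^{L-2}<1$, then $b$ increases and $b^2h^{L-2}\to1$.

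Now take all $b_i(0)=\varepsilon$. By (2), the limit has $r^2$ eigenvalues equal to $2/b^2+(L-2)/h^2$ and $p-r^2$ eigenvalues equal to $1/b^2$. All others vanish, so

$$
\kappa=2+(L-2)\,b^2/h^2. \tag{6}
$$

As $\varepsilon\to0$, we have $b^2\to a$ and $\kappa\to G_L(\sigma)$. Solving (1) at unit gain gives:

| Depth $L$ | 10 | 100 | 1000 |
|---|---|---|---|
| Balanced gap [3] | 10 | 100 | 1000 |
| $G_L(1)$ | 4.0 | 7.5 | 11.3 |

For $\sigma=1$ and $\varepsilon<1$, equations (5) and (6) also give $\kappa\ge(L-2)\varepsilon^2$. The logarithmic law can therefore fail once $\varepsilon^2\gg\ln L/L$. The scale allowed in Theorem 3.5 has the optimal order.

## 5 Conclusion

The two clusters found in [3] survive without balancedness or alignment, but their separation depends on the initialization. It is linear in depth for contracting hidden layers, logarithmic for isometric ones, and bounded for expanding ones. At unit gain, the logarithm is unavoidable exactly when $w<d_0+d_L-r$.

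Our results concern linear networks on white data. For Haar initialization without alignment, we prove bounded conditioning only when $w$ is a large multiple of $d_0d_L$. Whether it holds in probability down to $w=d_0+d_L-r$ remains open.

## Appendix A. Proof of Main Theorems

### A.1 Notation and Auxiliary Lemmas

Put $q=\sigma^2$, $\gamma=\varepsilon^2$, $P=VV^\top$, $Q=UU^\top$ and $C_l=W_{l:1}^\top W_{l:1}$. By (3), $D_l\succeq\tau_lI$, where

$$\tau_1=q-\gamma\ge0,\qquad\tau_{L-1}=-q,\qquad\tau_l=0\ \text{otherwise}.$$

The *reversal* $(W_1,\dots,W_L,\Phi)\mapsto(W_L^\top,\dots,W_1^\top,\Phi^\top)$ preserves the flow and Initialization 2.1. It exchanges $A_l$ and $B_{L+1-l}$.

The first two lemmas adapt the classical argument that hyponormal operators are paranormal; see [21].

**Lemma A.1.** *For $1\le l\le L-1$ and all vectors $v,y$,*

$$v^\top C_{l+1}v\ \ge\ \tau_l\,v^\top C_lv+2y^\top C_lv-y^\top C_{l-1}y .$$

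*Proof.* The bound on $D_l$ gives $v^\top C_{l+1}v\ge\tau_lv^\top C_lv+\|W_l^\top W_{l:1}v\|^2$. Now expand $\|W_l^\top W_{l:1}v-W_{l-1:1}y\|^2\ge0$. ∎

**Lemma A.2.** *If $W_1v\ne0$, the squared gains $g_l=v^\top C_lv/v^\top C_{l-1}v$ are well defined and satisfy*

$$0<g_1\le g_2\le\dots\le g_{L-1}\le g_L+q .$$

*In particular, $\ker B_l=\ker W_1$ for $2\le l\le L$. If $\sigma\le1$ and $Mv=0$, then $v^\top B_lv\le\|v\|^2$ for all $l$.*

*Proof.* When $v^\top C_lv>0$, Lemma A.1 with $y=g_lv$ gives $g_{l+1}\ge g_l+\tau_l$. Induction proves the chain. If $Mv=0$, then either $W_1v=0$, or $g_L=0$ and every $g_l\le q\le1$. ∎

We next bound the Gram matrices in the semidefinite order. Let $x>0$ solve $x(x+\gamma)(x+q)^{L-2}=1$. Define

$$
c_l=(x+\gamma)(x+q)^{l-1},\qquad c_l^\circ=\gamma q^{l-1}\qquad(1\le l\le L-1),
$$

and set $c_0=c_0^\circ=c_L=1$ and $c_L^\circ=0$. Note that $c_l^\circ\le c_l$.

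**Lemma A.3 (Maximum Principle).** *At a global minimizer satisfying (3),*

$$C_l\preceq\bar C_l:=c_lP+c_l^\circ(I-P)\qquad(0\le l\le L).$$

*Proof.* We have $C_0=\bar C_0=I$ and $C_L=\bar C_L=P$. Also $\bar C_l\succ0$ for $l<L$. Substitution in each of the two eigenspaces gives

$$
\bar C_{l+1}=\tau_l\bar C_l+\bar C_l\bar C_{l-1}^{-1}\bar C_l\qquad(1\le l\le L-1). \tag{7}
$$

Let $t$ be the least number such that $C_l\preceq t\bar C_l$ for all $0\le l<L$. Suppose $t>1$. Choose the smallest $l$ for which $t\bar C_l-C_l$ is singular. Then $1\le l\le L-1$ and $C_{l-1}\prec t\bar C_{l-1}$.

Take $v\ne0$ with $C_lv=t\bar C_lv$, and put $y=\bar C_{l-1}^{-1}\bar C_lv\ne0$. Then

$$y^\top C_lv=t\,y^\top\bar C_{l-1}y>y^\top C_{l-1}y .$$

Lemma A.1 and (7) give

$$
v^\top C_{l+1}v>t\big(\tau_lv^\top\bar C_lv+y^\top\bar C_{l-1}y\big)=t\,v^\top\bar C_{l+1}v .
$$

This contradicts $C_{l+1}\preceq t\bar C_{l+1}$, which also holds when $l+1=L$. ∎

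### A.2 Proof of Theorem 3.5 and Corollary 3.6

Put $\theta=1+\gamma/x$.

**Upper bound.** Lemma A.3 and its reversal give

$$
K\preceq\sum_{l=1}^L\big(c_{L-l}Q+c^\circ_{L-l}(I-Q)\big)\otimes\big(c_{l-1}P+c^\circ_{l-1}(I-P)\big).
$$

The right side has the following eigenvalues, in decreasing order, with multiplicities $r^2$, $p-r^2$ and $d_0d_L-p$:

$$
\begin{aligned}
\sum_lc_{L-l}c_{l-1}&=\frac2x+\frac{(L-2)\theta}{x+q},\\
\sum_lc_{L-l}c^\circ_{l-1}&=\frac1x+\gamma(x+\gamma)\frac{(x+q)^{L-2}-q^{L-2}}{x}+\gamma q^{L-2}
=\frac\theta x-\gamma(\theta-1)q^{L-2}\le\frac\theta x,\\
\sum_lc^\circ_{L-l}c^\circ_{l-1}&=2\gamma q^{L-2}+(L-2)\gamma^2q^{L-3}=:z .
\end{aligned}
$$

**Lower bound.** Since $\Phi=W_{L:l+1}W_{l:1}$ and $\|W_{l:1}\|^2\le c_l$, we have $Q=\Phi\Phi^\top\preceq c_lA_l$. By reversal, $P\preceq c_{L+1-l}B_l$. For $1<l<L$, we have $c_lc_{L+1-l}=\theta(x+q)$. Using also $B_1=I$, $A_L=I$ and $c_1=\theta x$, we obtain

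$$
K\succeq\frac{Q\otimes I+I\otimes P}{\theta x}+\frac{L-2}{\theta(x+q)}\,Q\otimes P .
$$

Eigenvalues are monotone in the semidefinite order. Hence the first $r^2$ eigenvalues are within a factor $\theta$ of $2/x+(L-2)/(x+q)$. The next $p-r^2$ are within a factor $\theta$ of $1/x$. The rest are at most $z$.

**Replacing $x$ by $a$.** The increasing function $y\mapsto y^2(y+q)^{L-2}$ is at most $1$ at $x$ and at least $1$ at $x+\gamma$. Thus $(1-\zeta)a\le x\le a$ and $\theta\le(1-\zeta)^{-1}$. Since $G/a=2/a+(L-2)/(a+q)$, parts 1 and 2 follow. For part 3, the binomial theorem gives

$$
az=2\zeta a^2q^{L-2}+\zeta^2(L-2)a^3q^{L-3}\le2\zeta a^2(a+q)^{L-2}=2\zeta .\qquad∎
$$

**Proof of Corollary 3.6.** Each dominant-to-bulk ratio lies in $[(1-\zeta)^3G,\ (1-\zeta)^{-3}G]$. It remains to estimate $a$.

- If $q<1$, then $1-q\le a\le1$ by (1). Hence $a+q=a^{-2/(L-2)}\to1$. Moreover, $\zeta\le\varepsilon^2/(1-q)$, which gives the last claim of the corollary.
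- If $q=1$, then $(L-2)\ln(1+a)=2\ln(1/a)$. This forces $a\to0$ and $La\sim2\ln(1/a)$. Taking logarithms gives $\ln(1/a)\sim\ln L$.
- If $q>1$, then $a\le\sigma^{2-L}$. Hence $La\to0$ and $a\sim\sigma^{2-L}$. ∎

### A.3 Proof of Theorem 3.7

**Step 1: a test direction.** Fix a unit vector $v$ in the range of $P$, and put $u=\Phi v$. Let $\alpha_l=u^\top A_lu$ and $\beta_l=v^\top B_lv$. The gains $g_l$ of $v$ have product $1$. Cauchy–Schwarz applied to $u^\top W_{L:l+1}W_{l:1}v=1$ gives $\alpha_l\beta_lg_l\ge1$. Therefore

$$
\lambda_1\ge\sum_l\alpha_l\beta_l\ge\sum_l\frac1{g_l}\ge L. \tag{8}
$$

The bound $\lambda_1\ge L$ is due to [7], and its expression through gains appears in [8].

**Step 2: an outer layer has a kernel.** Suppose that $W_1$ and $W_L^\top$ are both injective. By Lemma A.2, so is $W_{L-1:1}$. Then $K\succeq I\otimes B_L\succ0$, so $\operatorname{rank}H=d_0d_L$. Sylvester's rank inequality for $\Phi=W_LW_{L-1:1}$ also gives $r\ge d_L+d_0-w$. This contradicts either hypothesis of the theorem.

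By reversal, we may thus assume that $W_L^\top u_0=0$ for some $u_0\ne0$. Then $K(u_0\otimes y)=u_0\otimes B_Ly$ for every $y$. Every eigenvalue of $B_L$ is therefore an eigenvalue of $K$.

**Step 3: reduction to rank $p$.** We always have $\ker W_1\subseteq\ker\Phi$. If the inclusion is strict, choose a unit vector $v_0\in\ker\Phi$ orthogonal to $\ker W_1=\ker B_L$. Lemma A.2 gives $v_0^\top B_Lv_0\le1$. Hence $B_L$ has a positive eigenvalue at most $1$, and (8) gives $\kappa\ge L\ge G_L(\sigma)$.

Otherwise $\ker W_1=\ker\Phi\ne\{0\}$, so every eigenvalue of $A_1$ is also an eigenvalue of $K$. The reversed argument gives $\kappa\ge L$ unless $\ker W_L^\top=\ker\Phi^\top$.

It remains to treat the case where both kernel equalities hold. Then $K$ vanishes on $\ker\Phi^\top\otimes\ker\Phi$, and $A_1\otimes I+I\otimes B_L$ is positive definite on the orthogonal complement. Thus $\operatorname{rank}H=p$.

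**Step 4: the rank-$p$ case.** Put $y=1/\min\{\alpha_1,\beta_L\}$. Since $u\perp\ker A_1$ and $v\perp\ker B_L$, the smallest positive eigenvalue of $K$ is at most $1/y$. Hence $\kappa\ge y\lambda_1$.

We have $g_L=1/\beta_L\le y$, so Lemma A.2 gives $g_l\le y+q$ for $l<L$. For $1<l<L$, this yields

$$
\alpha_l\beta_l\ge\frac1{y+q},\qquad
\beta_l=\frac1{g_l\cdots g_L}\ge\frac1{y(y+q)^{L-l}},\qquad
\alpha_l\ge\frac1{y(y+q)^{l-1}},
$$

where the third inequality is the reversal of the second. The first and last terms of $\sum_l\alpha_l\beta_l$ are each at least $1/y$. Consequently,

$$
\kappa\ge2+(L-2)\max\left\{\frac y{y+q},\ \frac1{y(y+q)^{L-1}}\right\}.
$$

The first expression in the maximum increases in $y$, and the second decreases. At $y=a$, both equal $a/(a+q)$. Hence $\kappa\ge G_L(\sigma)$.

The converse statement follows from (6) as $\varepsilon\to0$. ∎

### A.4 Proof of Theorem 3.8

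**Step 1: decoupling.** Extend $(u_i)$ and $(v_j)$ to orthonormal bases. The families $W_L(0)^\top u_i$ and $W_1(0)v_j$ are orthonormal, with cross inner products $\omega_i\delta_{ij}$. Let $S_i\subseteq\mathbb R^w$ be the span of the one or two vectors with index $i$. These subspaces are mutually orthogonal.

Consider the weights with $W_1v_i\in S_i$ and $W_L^\top u_i\in S_i$, whose hidden layers are block diagonal with respect to the $S_i$ and their joint complement. They form a linear space containing the gradient at each of its points, so the flow stays in it.

On this space, $M$, $A_l$ and $B_l$ are diagonal in the chosen bases. The eigenvalues of $K$ are

$$
\nu_{ij}=\sum_l\alpha_{i,l}\beta_{j,l},\qquad\alpha_{i,l}=u_i^\top A_lu_i,\quad\beta_{j,l}=v_j^\top B_lv_j .
$$

Blocks with $i>d_*$ do not move, and their coefficients equal $1$.

Fix $i\le d_*$. Put $m=u_i^\top Mv_i$, and let $\varphi=1$ if $i\le r$ and $\varphi=0$ otherwise. Then $\dot m=-\nu_{ii}(m-\varphi)$, so $m$ stays between $\omega_i$ and $\varphi$. Both $\|W_1v_i\|^2$ and $\|W_L^\top u_i\|^2$ start at $1$ and have derivative $-2m(m-\varphi)$. Call their common value $g$. Lemma A.2 and its reversal give

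$$
\beta_{i,l}\ge g^{l-1},\qquad\alpha_{i,l}\ge g^{L-l},\qquad\nu_{ii}\ge Lg^{L-1}. \tag{9}
$$

**Step 2: blocks with $i\le r$.** Here $0\le m\le1$, so $g\ge1$. Thus $\nu_{ii}\ge L$ and $m\to1$. The Frobenius speeds of the $L$ layers of this block sum to

$$
(1-m)\sum_l\sqrt{\alpha_{i,l}\beta_{i,l}}\le(1-m)\sqrt{L\nu_{ii}}\le(1-m)\nu_{ii}=\dot m .
$$

Their displacements therefore sum to at most $1$. Each layer of the block starts with norm $1$, so every partial product has norm at most $e$. At all times,

$$
1\le\alpha_{i,l},\ \beta_{i,l}\le e^2. \tag{10}
$$

**Step 3: blocks with $r<i\le d_*$.** By (9),

$$
\frac d{dt}\,(g^L-m^2)=2m^2(\nu_{ii}-Lg^{L-1})\ge0,
$$

so $g^L\ge1-\omega_i^2$. If $\omega_i<1$, then $\nu_{ii}$ stays bounded away from zero and $m\to0$. At the limit, (9) and Lemma A.2 give

$$
(1-\omega_i^2)^{(L-l)/L}\le\alpha_{i,l}\le1,\qquad(1-\omega_i^2)^{(l-1)/L}\le\beta_{i,l}\le1. \tag{11}
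$$

If $\omega_i=1$, then $S_i$ is a line. Its $L$ scalar weights are equal and solve $\dot b=-b^{2L-1}$, so they tend to zero. In all cases $M\to\Phi$.

**Step 4: the spectrum.** If $\omega_{r+1}<1$, then (10) and (11) give $(1-\omega_{r+1}^2)L\le\nu_{ij}\le e^4L$ for all $i,j$. If $\omega_{r+1}=1$, then block $1$ is stationary and block $r+1$ vanishes in the limit. Thus $\nu_{11}=L$ and $\nu_{1,r+1}=1$.

The number of unit singular values of $M(0)$ is the dimension of the intersection of the column space of $W_{L-1:1}(0)$ with the row space of $W_L(0)$. This dimension is at least $d_0+d_L-w$. For Haar layers, the two subspaces are independent and uniform at every depth, and the dimension almost surely equals $\max\{0,d_0+d_L-w\}$. This proves all the claims under Assumption 3.3.

**Step 5: removing alignment at large width.** Let $d(W,W')=\sum_l\|W_l-W_l'\|_F$. Write $M_0=M(0)$, and suppose $\|M_0\|_F\le\delta\le\frac12$. The matrix

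$$(I-M_0M_0^\top)^{-1/2}\big(W_L(0)-M_0W_1(0)^\top\big)$$

has orthonormal rows, annihilates $W_1(0)$, and is within $2\delta$ of $W_L(0)$ in Frobenius norm. Let $Y(t)$ be the flow started with this matrix in place of $W_L(0)$.

The initial product of $Y$ is zero, so Assumption 3.3 holds for it, and its blocks with $i>r$ are stationary. By Step 2, at all times

$$
LI\preceq K(Y)\preceq e^4LI,\qquad\|R(Y)\|_F\le\sqrt r\,e^{-Lt},\qquad d(Y(t),Y(0))\le r .
$$

On the ball $d(W,Y(0))\le r+1$, we have $\prod_l\max\{1,\|W_l\|\}\le e^{r+1}$. Telescoping products gives a constant $C\ge1$, depending only on $r$, with two properties on this ball:

- The maps $R$ and $\nabla_{W_l}\mathcal L$ (in Frobenius norm) and $K/L$ (in spectral norm) are $C$-Lipschitz with respect to $d$.
- $\|\nabla_{W_l}\mathcal L\|_F\le C\|R\|_F$ for every $l$.

Grönwall's inequality gives $d(W(t),Y(t))\le2\delta e^{CLt}$ while this bound is at most $1$. Choose $T$ large and then $\delta$ small, both depending only on $r$, so that at $t_0=T/L$,

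$$d(W(t_0),Y(t_0))<\frac1{4C},\qquad\|R(W(t_0))\|_F<\frac1{8C^2}.$$

As long as $d(W(t),Y(t_0))\le1/(2C)$, we have $\frac L2I\preceq K\preceq(e^4+\frac12)LI$. The residual then decays at rate $L/2$, and the remaining path length in $d$ is at most $2C\|R(W(t_0))\|_F<1/(4C)$. The flow therefore never leaves this neighborhood. Its limit is a global minimizer with $\kappa\le2e^4+1$.

Finally, $\mathbb E\|M_0\|_F^2=d_0d_L/w$. Markov's inequality gives the claim with $C_r=\delta^{-2}$. ∎

### A.5 Proof of Lemma 3.4

**Part 1.** This is a variant of the imbalance arguments in [10, 22]. Let $\rho=\|W_L(0)\|^2$, so that $\rho<q$. By (3), $W_{L-1}W_{L-1}^\top\succeq(q-\rho)I$, and all hidden layers have the same singular values. The formula for $D_1$ then gives

$$W_1W_1^\top\succeq W_1(0)W_1(0)^\top-\rho I .$$

Comparing $d_0$-th largest eigenvalues shows that $W_1^\top W_1\succeq cI$ for a constant $c>0$. Hence $K\succeq I\otimes B_L\succeq c(q-\rho)^{L-2}I$, and the loss decays exponentially.

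**Part 2.** It suffices to show that the loss falls below $\frac12$. Indeed, the first and last gradient equations at a critical point imply $M^\top R=0$ and $RM^\top=0$. Thus $P=M^\top M+R^\top R$, and the two summands have zero product. Every nonzero singular value of $R$ is then $1$.

We follow the trajectory out of a saddle, as in [23]. Norms of weight tuples are Euclidean. Constants may depend on everything except $\delta$.

Let $W^\circ=(0,\sigma I,\dots,\sigma I,0)$, $F=(F_1,0,\dots,0,F_L)$ and $\mu=\sigma^{L-2}$. The linearization $J$ of the flow at $W^\circ$ vanishes on the hidden layers and maps $(F_1,F_L)$ to $\mu(F_L^\top\Phi,\Phi F_1^\top)$. It is symmetric, with eigenvalues $\mu$, $0$ and $-\mu$. The projection $F^+$ of $F$ onto the top eigenspace has outer layers

$$ZV^\top\ \text{ and }\ UZ^\top,\qquad Z=\tfrac12(F_1V+F_L^\top U).$$

Since $w\ge r$, the matrix $Z$ has rank $r$ outside a null set.

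Define $t_1$ by $e^{\mu t_1}=\delta^{-1/2}$. While $\|W(t)-W^\circ\|\le2\delta\|F\|e^{\mu t}$ and $t\le t_1$, variation of constants gives

$$W(t)-W^\circ=\delta e^{tJ}F+O(\delta^2e^{2\mu t}).$$

For small $\delta$, this keeps the assumed bound valid up to $t_1$. Hence $W(t_1)=W^\circ+\sqrt\delta\,F^++O(\delta)$.

Let $Y(t)$ be the flow from $W^\circ+\sqrt\delta\,F^+$. A singular value decomposition of $Z$ puts it in the form (4), with each $b_i(0)$ a positive constant times $\sqrt\delta$. Write (5) as $\dot b=b\psi$. Until $b^2h^{L-2}$ reaches $1-1/(2\sqrt r)$, we have

$$\psi=\mu+O(b^2),\qquad\psi\ge\frac{\mu}{2\sqrt r}.$$

At that level, $b$ lies between two positive constants. The level is thus reached at time $\int db/(b\psi)=t_1+O(1)$, and up to that time $\int b\,dt=\int db/\psi=O(1)$.

Let $T=t_1+O(1)$ be the last of these $r$ times. All $b_i$ stay bounded and $|h_i-\sigma|=O(b_i)$, so

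$$\mathcal L(Y(T))\le\tfrac18,\qquad\int_0^T\|Y-W^\circ\|\,dt=O(1).$$

The distance $\Delta(t)=\|W(t_1+t)-Y(t)\|$ satisfies $\Delta(0)=O(\delta)$. While $\Delta\le1$, it also satisfies

$$\dot\Delta\le\big(\mu+C\|Y-W^\circ\|+C\Delta\big)\Delta .$$

For $t\le T$, as long as $\Delta\le1/T$, Grönwall's inequality gives $\Delta=O(\delta e^{\mu T})=O(\sqrt\delta)$. This is $o(1/T)$, so the bound holds on all of $[0,T]$. Hence $\mathcal L(W(t_1+T))<\frac12$ for small $\delta$. ∎

### A.6 Gradient Descent

The last lemma is the capture argument of [24].

**Lemma A.4.** *Suppose the flow from $W(0)$ converges to a global minimizer $W^*$, and let $\rho>0$. Gradient descent with a sufficiently small step $\eta$, started sufficiently close to $W(0)$, converges to a global minimizer within distance $\rho$ of $W^*$.*

*Proof.* By the Łojasiewicz inequality, after shrinking $\rho$ there are $c>0$ and $\vartheta\in(0,1)$ such that $\|\nabla\mathcal L\|\ge c\mathcal L^\vartheta$ on the ball of radius $\rho$ around $W^*$. For small $\eta$, a step from this ball lowers $\mathcal L$ by at least $\frac\eta2\|\nabla\mathcal L\|^2$. By concavity, it lowers $\mathcal L^{1-\vartheta}$ by at least $c(1-\vartheta)/2$ times the length of the step.

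Iterates that enter a sufficiently small concentric ball therefore travel less than $\rho/2$ afterwards. They converge to a critical point, where the same inequality forces $\mathcal L=0$. The flow enters the small ball in finite time. Euler's method converges on bounded time intervals, so the iterates enter it too. ∎
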